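\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rst}{\mathcal{RST}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Deformation Robustness by Random Warping:\\ Sharp Certificates and the Obstruction from Scale Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An image classifier can be made robust to deformation by constraining its filters or by averaging it over random warps of its input. The first approach has been combined with roto-scale-translation ($\rst$) symmetry. We determine what the second can guarantee for arbitrary classifiers, on planar color images in the continuous model and with warps drawn independently of the image. For every octave-weighted Sobolev norm on velocity fields, we find the best robustness constant of any random warp, up to an absolute factor. It is finite exactly when the norm controls the gradient, which for $H^s$ means $s>2$. An explicit multiscale warp, equivariant to rotation and translation, attains it and gives a certificate that is independent of the classifier and the image. For the gradient norm used in the stability theory of CNNs, the best certified radius against deformations of resolution $N$ is of order $1/N$, however large the warps are. Scale symmetry is a complete obstruction: if averaging preserves the invariance of all $\rst$-invariant classifiers, then one fixed invariant classifier has its averaged output on one fixed image changed from $1$ to $0$ by every non-affine $C^1$ diffeomorphism.
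\end{abstract}

\section{Introduction}

The label of an image survives many changes of geometry. Some of them, such as rotation, scaling and translation, form a finite-dimensional group, and group-equivariant CNNs respect them by construction \cite{CW}. Others, such as the bending of an object, range over an infinite-dimensional space of deformations. For these one asks that the output change by no more than a multiple of the size of the deformation \cite{Mallat}.

Gao, Lin and Zhu \cite{GLZ} pursued both properties together. Their networks are equivariant to the roto-scale-translation group $\rst$, and their stability analysis rests on a bound for the regularity of the filters in every layer. It is natural to ask whether the network has to be constrained in this way. The usual alternative is to warp the input at random, as in elastic data augmentation \cite{Simard}. Against additive perturbations, averaging over Gaussian noise makes \emph{every} classifier certifiably robust \cite{Lecuyer,CRK}. An analogue for deformations would make any $\rst$-invariant network robust, whatever its depth and weights.

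However, deformations compose and do not add. If an image $x$ is deformed by $\phi$ and then warped by a random $\psi$, the classifier receives $x\circ\phi\circ\psi$. A certificate therefore requires the law of $\phi\circ\psi$ to be close in total variation to the law of $\psi$. The difficulty is that $\phi$ stretches the fluctuations of $\psi$ at all scales, and a small change in infinitely many variances can be detected with certainty.

In this paper we construct warps that overcome this difficulty and identify their limits. Throughout, images are continuous color images on $\R^2$, the warp is independent of the image, and guarantees are worst-case over classifiers and images. There are three main results.
\begin{enumerate}
\item For Sobolev norms with an arbitrary weight on each octave, we determine the optimal certificate up to an absolute factor (Theorem~\ref{thm:main}). The optimal warp commutes in law with rotations and translations. The lower bound covers every random homeomorphism.
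\item For the norm $|\nabla\tau|_\infty$ used in \cite{Mallat,GLZ}, the best certified radius at resolution $N$ is of order $1/N$ (Theorem~\ref{thm:gradient}). It follows that a random homeomorphism can be quasi-invariant under the $C^r$ diffeomorphisms supported in a square when $r>2$, and cannot when $1\le r<2$ (Corollary~\ref{cor:qi}).
\item A warp that preserves $\rst$ invariance certifies no non-affine deformation at all (Theorem~\ref{thm:scale}). Such warps thus cannot replace assumptions on the model in the program of \cite{GLZ}, and it is the scaling group that prevents this.
\end{enumerate}

\section{Related Works}

\noindent\textbf{Robustness through the architecture.} Deformation stability has been studied for scattering transforms \cite{Mallat}, convolutional kernel networks \cite{BM}, max filters \cite{CIMP} and $\rst$-CNNs \cite{GLZ}. See \cite{PL} for a recent architecture with the same symmetry. The stability bounds in these works use the structure of the model and do not apply to an arbitrary classifier.

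\noindent\textbf{Robustness through randomization.} Random diffeomorphisms are used to train networks \cite{Simard} and to measure their sensitivity \cite{Petrini}. Randomized smoothing has been extended to finite-dimensional families of transformations \cite{FBV,TSS} and combined with model invariances \cite{SG}. The closest work is DeformRS \cite{DeformRS}, which adds noise $\xi$ to a displacement field on the pixel grid, or to its parameters. It compares $x\circ(\id+\xi)$ with $x\circ(\id-\tau+\xi)$. The latter is in general different from $x\circ(\id-\tau)\circ(\id+\xi)$, which is what one gets by warping an image that has already been deformed. For additive noise, $\ell_\infty$ certificates lose a square root of the dimension relative to the noise level \cite{Blum,Kumar,Yang}. Theorem~\ref{thm:gradient} shows a loss of the same order, but here no increase of the noise compensates for it.

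\noindent\textbf{Measures on diffeomorphism groups.} Shavgulidze \cite{Shav} constructed measures on diffeomorphism groups that are quasi-invariant under subgroups of smoother maps; see also \cite{Bogachev}. To our knowledge, the critical regularity in the plane and the optimal constants were not known. We borrow several ideas. Composing lattice deformations over a hierarchy of scales is familiar in graphics \cite{Lee}. Trading a perturbation for a shift of the noise is due to Bismut \cite{Bismut}, and doing so up to a residual that decays is the method of Hairer and Mattingly \cite{HM}. Our lower bounds use Furstenberg's observation on measures on projective space \cite{Furstenberg}, and Theorem~\ref{thm:scale} zooms in at a point in the manner of Mostow rigidity \cite{Mostow}.

\section{Smoothing by Random Warps}

We fix the setting in Section~\ref{sec:prelim} and construct the warp in Section~\ref{sec:warp}. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

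\subsection{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Images and classifiers.} An \emph{image} is a continuous map $x:\R^2\to[0,1]^3$. A \emph{classifier} is a map $f$ from images to $[0,1]$ that is Borel for locally uniform convergence. The group $\rst$ consists of the maps $g(u)=\lambda Ru+a$ with $\lambda>0$, $R\in SO(2)$ and $a\in\R^2$. We call $f$ \emph{invariant} if $f(x\circ g)=f(x)$ for all $x$ and all $g\in\rst$. All lower bounds use the image $x_*=(\iota,0)$, where $\iota:\R^2\to(0,1)^2$ is a fixed diffeomorphism.

\noindent\textbf{Deformations.} As in \cite{GLZ}, a displacement field $\tau$ acts by $D_\tau x=x\circ(\id-\tau)$, and $|\nabla\tau|_\infty$ is the supremum of the operator norm of its gradient. Let $H^\infty=\bigcap_m H^m(\R^2;\R^2)$. The \emph{flow} of a continuous path $(v_t)_{0\le t\le1}$ in $H^\infty$ is the diffeomorphism $\phi_1$, where $\partial_t\phi_t=v_t\circ\phi_t$ and $\phi_0=\id$. For a constant path $v$ we denote it by $\exp(v)$.

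\noindent\textbf{Warps.} Let $\cH$ be the group of homeomorphisms of $\R^2$, a Polish group under locally uniform convergence. A \emph{warp} is a random element $\psi$ of $\cH$. The \emph{smoothed classifier} is
\begin{equation}
\bar f(x)=\E f(x\circ\psi).
\end{equation}
We write $\mu$ for the law of $\psi$ and $\phi\mu$ for the law of $\phi\circ\psi$. With $\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$, every classifier and image satisfy
\begin{equation}
\label{eq:tv}
|\bar f(x\circ\phi)-\bar f(x)|\le\TV(\phi\mu,\mu).
\end{equation}

\subsection{A Multiscale Warp}
\label{sec:warp}

Fix a real radial Schwartz function $\kappa$ whose Fourier transform $\int\kappa(u)e^{-i\omega\cdot u}du$ equals $1$ for $|\omega|\le2$ and $0$ for $|\omega|\ge3$. For each $j\ge0$, let $\Lambda_j$ be a copy of $\Z^2$, shifted uniformly and then rotated uniformly. Let $Z_{j,n}\in\R^2$, $n\in\Lambda_j$, have density $p(z)\propto(1-|z|^2)_+^3$. All these choices are independent. Given amplitudes $\sigma_j\ge0$, set
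\begin{equation}
\label{eq:warp}
\xi_j(u)=\sigma_j2^{-j}\sum_{n\in\Lambda_j}Z_{j,n}\,\kappa(2^ju-n),\qquad \psi_j=\id+\xi_j,\qquad \Psi_L=\psi_0\circ\psi_1\circ\cdots\circ\psi_L.
\end{equation}
The coarsest factor is outermost. This order allows each level to absorb part of a deformation and to pass the remainder to the finer levels.

\begin{prop}
\label{prop:warp}
There is an absolute constant $\sigma_*\in(0,1]$ with the following property. If $\sup_j\sigma_j\le\sigma\le\sigma_*$, then $\Psi_L$ converges uniformly to a homeomorphism $\psi$, and
\[
|\psi-\id|_\infty\le C\sigma,\qquad |\psi-\Psi_L|_\infty\le C\sigma(5/8)^L,\qquad \Lip(\psi-\id)\le e^{C\sum_j\sigma_j}-1.
\]
For every roto-translation $g$, the warp $g^{-1}\circ\psi\circ g$ has the same law as $\psi$. In particular, smoothing preserves invariance under roto-translations.
\end{prop}

\section{Certified Robustness to Input Deformation}

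We first treat Hilbert norms on velocity fields, then the gradient norm, and finally scale symmetry. All proofs are given in the appendix.

\subsection{Optimal Certificates for Sobolev Norms}

Let $\Pi_0$ be the Fourier projection onto $|\omega|\le1$, and let $\Pi_j$, $j\ge1$, be the projection onto $2^{j-1}<|\omega|\le2^j$. For any sequence $b_j\ge0$ that is not identically zero, define
\begin{equation}
\|v\|_b^2=\sum_{j\ge0}\frac{2^{4j}\|\Pi_jv\|_2^2}{b_j},\qquad B=\sum_{j\ge0}b_j,
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. When $B<\infty$, we use \eqref{eq:warp} with
\begin{equation}
\label{eq:amp}
\sigma_j^2=\frac{\sigma^2}{2B}\sum_{k\le j}2^{k-j}b_k,\qquad\text{so that}\qquad \sum_j\sigma_j^2=\sigma^2,\quad \sum_j\sigma_j\le C\sigma\sum_j\sqrt{b_j/B}.
\end{equation}

\begin{thm}
\label{thm:main}
\begin{enumerate}[label=(\alph*)]
\item Let $B<\infty$ and $0<\sigma\le\sigma_*$, and let $\psi$ be the warp given by \eqref{eq:warp} and \eqref{eq:amp}. If $\phi$ is the flow of $(v_t)$, then for every classifier $f$ and image $x$,
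\begin{equation}
|\bar f(x\circ\phi)-\bar f(x)|\le\TV(\phi\mu,\mu)\le\frac{C\sqrt B}{\sigma}\int_0^1\|v_t\|_b\,dt.
\end{equation}
\item Let $\psi$ be any warp. Suppose that $|\bar f(x_*\circ\exp(v))-\bar f(x_*)|\le K\|v\|_b$ for all invariant classifiers $f$ and all $v\in H^\infty$ with $\|v\|_b<\infty$. Then $K\ge c\sqrt B$. In particular, no finite $K$ is possible if $B=\infty$.
\end{enumerate}
\end{thm}

Taking $\sigma=\sigma_*$ shows that the best constant over all warps is of order $\sqrt B$. Thus, in contrast with additive smoothing, the certificate cannot be improved indefinitely by increasing the noise.

\begin{cor}
\label{cor:sobolev}
A warp with a finite certificate constant for the $H^s$ norm of the velocity field exists if and only if $s>2$. For each $0<\sigma\le\sigma_*$ there is a warp with $\Lip(\psi-\id)\le C\sigma$ such that
\[
|\bar f(D_\tau x)-\bar f(x)|\le C\sigma^{-1}\|\tau\|_{H^3}
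\]
for all classifiers $f$, images $x$, and $\tau\in H^\infty$ with $|\nabla\tau|_\infty\le1/5$.
\end{cor}

\begin{rmk}
The Bernstein and Cauchy--Schwarz inequalities give $|\nabla v|_\infty\le C\sqrt B\|v\|_b$, and the fields \eqref{eq:testfield} below show that this is sharp. Hence $\|\cdot\|_b$ can be certified exactly when it controls the gradient. This is the admissibility condition of diffeomorphic shape analysis \cite{Younes}.
\end{rmk}

\begin{rmk}
The thin-plate energy $\|\nabla^2v\|_2^2$ is unchanged when $v$ is conjugated by an element of $\rst$. It corresponds to equal weights on all octaves. If $b_j=1$ on $J$ octaves and $b_j=0$ elsewhere, the optimal constant is of order $\sqrt J$. This is the cost of treating $J$ octaves alike.
\end{rmk}

\subsection{Deformations with Small Gradient}

For an integer $N\ge1$ and $0<\epsilon\le1/5$, let $\mathcal T(N,\epsilon)$ be the set of smooth fields $\tau$ supported in $[0,1]^2$ with
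\[
|\nabla^m\tau|_\infty\le\epsilon N^{m-1},\qquad m=1,2,3.
\]
These are the deformations of gradient at most $\epsilon$ at the resolution of an $N\times N$ grid.

\begin{thm}
\label{thm:gradient}
\begin{enumerate}[label=(\alph*)]
\item For each $N$ and $0<\sigma\le\sigma_*$ there is a warp with $\Lip(\psi-\id)\le C\sigma$ such that $|\bar f(D_\tau x)-\bar f(x)|\le C\epsilon N/\sigma$ for all $f$, $x$, $\epsilon$ and $\tau\in\mathcal T(N,\epsilon)$.
\item Let $\psi$ be any warp and let $\epsilon N\ge2$. There are $\tau\in\mathcal T(N,\epsilon)$ and an invariant classifier $f$ such that
\[
\bar f(x_*)-\bar f(D_\tau x_*)\ge1-C\,\frac{\log(\epsilon N)}{\epsilon N}.
\]
\end{enumerate}
\end{thm}

For real $r\ge1$, let $G_r$ be the group of $C^r$ diffeomorphisms that equal the identity outside $[0,1]^2$. We use H\"older classes for non-integer $r$.

\begin{cor}
\label{cor:qi}
A probability measure $\mu$ on $\cH$ with $\phi\mu\ll\mu$ for all $\phi\in G_r$ exists if $r>2$, and does not exist if $1\le r<2$.
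\end{cor}

We do not decide the case $r=2$ of Corollary~\ref{cor:qi}.

\subsection{The Obstruction from Scale Invariance}

We say that a warp \emph{preserves scale invariance} if, for every invariant classifier $f$, the smoothed classifier $\bar f$ is invariant under scalings and translations. Any warp that keeps all $\rst$-invariant classifiers $\rst$-invariant has this property.

\begin{thm}
\label{thm:scale}
There is an invariant classifier $f_*$ such that, for every warp that preserves scale invariance and every non-affine $C^1$ diffeomorphism $\phi$ of $\R^2$,
\[
\bar f_*(x_*)=1\qquad\text{and}\qquad\bar f_*(x_*\circ\phi)=0.
\]
\end{thm}

No regularity or moment assumption is made on the warp, and $\phi$ may be smooth, compactly supported and arbitrarily close to the identity.

\begin{rmk}
Affine maps must be excluded. Let $\psi$ be a matrix with independent standard Gaussian entries. This warp preserves $\rst$ invariance. For affine $\phi$, the laws of $\phi\circ\psi$ and $\psi$ have the same null sets modulo translations on the right. Hence $\bar f(x)=1$ implies $\bar f(x\circ\phi)=1$ for every invariant $f$.
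\end{rmk}

\begin{rmk}
The negative results concern classifiers that may inspect arbitrarily fine detail. They do not cover image-dependent warps, and they do not exclude guarantees that use blurring, pixel noise or the regularity of a given network. They show that some such further ingredient is necessary.
\end{rmk}

\section{Implementation Details}

\noindent\textbf{Evaluation.} A classifier that reads finitely many pixel sites needs the warp only at those sites. One applies $\psi_L,\dots,\psi_0$ to them in turn, and estimates $\bar f$ by Monte Carlo sampling as in \cite{CRK}. By Corollary~\ref{cor:sobolev}, a margin $|\bar f(x)-1/2|\ge\gamma$ certifies the decision for $\|\tau\|_{H^3}\le c\sigma\gamma$.

\noindent\textbf{Truncation.} Suppose that $x$ is Lipschitz and that $f$ is a Lipschitz function of its pixel values. The second condition holds for any classifier after averaging over Gaussian pixel noise. By Proposition~\ref{prop:warp}, replacing $\psi$ with $\Psi_L$ then changes $\bar f(x)$ by $O((5/8)^L)$, so the number of levels is logarithmic in the tolerance and the Lipschitz constants. The certificates concern deformations of the continuous image, and errors from resampling it must be bounded separately. We have not optimized the constants or run experiments.

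\appendix

\section{Proof of Proposition~\ref{prop:warp}}

\begin{proof}
Since $|Z_{j,n}|\le1$ and $\kappa$ is a Schwartz function,
\begin{equation}
\label{eq:xi}
|\nabla^m\xi_j|_\infty\le C\sigma_j2^{j(m-1)},\qquad 0\le m\le6.
\end{equation}
Choose $\sigma_*$ so that $|\nabla\xi_j|_\infty\le1/4$. (It is decreased once more in Lemma~\ref{lem:step}.) Then each $\psi_j$ is a diffeomorphism, and $|\nabla\Psi_j|_\infty\le(5/4)^{j+1}$. With $\Psi_{-1}=\id$, the identities $\Psi_j=\Psi_{j-1}\circ\psi_j$ and $\Psi_j^{-1}=\psi_j^{-1}\circ\Psi_{j-1}^{-1}$ give
\[
|\Psi_j-\Psi_{j-1}|_\infty\le C\sigma(5/8)^j,\qquad |\Psi_j^{-1}-\Psi_{j-1}^{-1}|_\infty\le C\sigma2^{-j}.
\]
Both sequences converge uniformly, and their limits are continuous and inverse to each other. The first two bounds follow by summation. The third follows from $|\nabla\Psi_L-I|_\infty\le\prod_j(1+C\sigma_j)-1$.

If $g(u)=Ru+a$, then $g^{-1}\circ\psi_j\circ g=\id+R^{-1}\xi_j\circ g$. This has the law of $\psi_j$, because $\kappa$ and $p$ are radial and the law of $\Lambda_j$ is invariant under roto-translations. The levels are independent, so the same holds for $\psi$.
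\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The theorem follows from two propositions. The first bounds the derivative of $\mu$ along a vector field. The second shows that no warp can hide every stretch at a point.

A \emph{cylinder function} is a map $F(\psi)=F_0(\psi(a_1),\dots,\psi(a_m))$, where $a_i\in\R^2$ and $F_0$ is smooth, with values in $[0,1]$ and bounded gradient. For $y:\R^2\to\R^2$, write $dF(\psi)[y]=\sum_i\nabla_iF_0(\psi(a_1),\dots,\psi(a_m))\cdot y(a_i)$.

\begin{prop}
\label{prop:ibp}
For the warp of Theorem~\ref{thm:main}(a), every cylinder function $F$ and every $v\in H^\infty$,
\[
\big|\E\,dF(\psi)[v\circ\psi]\big|\le C\sigma^{-1}\sqrt B\,\|v\|_b.
\]
\end{prop}

An \emph{invariant test} is a Borel map $F:\cH\to[0,1]$ with $F(\psi\circ g)=F(\psi)$ for all $g\in\rst$. The map $\psi\mapsto x_*\circ\psi$ is continuous and injective, so by the Lusin--Souslin theorem it has a Borel range and a Borel inverse. Every invariant test is therefore of the form $f(x_*\circ\psi)$, where $f$ is an invariant classifier that vanishes off this range. Define
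\[
d(\phi)=\sup_{F\text{ invariant test}}\big|\E F(\phi\circ\psi)-\E F(\psi)\big|.
\]
This is the total variation distance of $\phi\mu$ and $\mu$ on the $\sigma$-field $\mathcal I$ of Borel sets invariant under right composition with $\rst$. In particular, some invariant classifier satisfies $\bar f(x_*)-\bar f(x_*\circ\phi)=d(\phi)$.

\begin{prop}
\label{prop:local}
For every warp, every $z\in\R^2$ and every $0<\delta\le1/2$, there is a symmetric matrix $A$ with eigenvalues $\pm1$ such that the following holds. If $\phi$ is a $C^1$ diffeomorphism with $\phi(z)=z$ and $\nabla\phi(z)=e^{tA}$, where $|t|\ge\log(1/\delta)$, then $d(\phi)\ge1-3\delta$.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:ibp}}

We condition on the lattices $\Lambda_j$ throughout. Let $P_j$ be the Fourier projection onto $|\omega|\le2^{j+1}$, and set
\[
\|v\|_{(k)}^2=\|v\|_2^2+2^{-8k}\|\nabla^4v\|_2^2,\qquad \psi_j^*v=(\nabla\psi_j)^{-1}\,v\circ\psi_j,\qquad T_jv=(\nabla\psi_j)^{-1}(v\circ\psi_j-P_jv).
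\]
The operator $\psi_j^*$ carries a perturbation through level $j$. The operator $T_j$ gives what remains when that level absorbs $P_jv$.

\begin{lemma}
\label{lem:step}
If $\sigma_*$ is small enough, the following hold for every deterministic $v\in H^\infty$.
\begin{enumerate}[label=(\alph*)]
\item For $k\ge j$, we have $\|\psi_j^*v\|_{(k)}\le(1+C\sigma_j)\|v\|_{(k)}$ and $\E\|\psi_j^*v\|_{(k)}^2\le(1+C\sigma_j^2)\|v\|_{(k)}^2$.
\item $\|T_jv\|_{(j+1)}\le\frac18\|v\|_{(j)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Dilate the coordinates by $2^k$. The norm becomes a constant multiple of $\|\cdot\|_{(0)}$, and \eqref{eq:xi} becomes $|\nabla^m\xi_j|_\infty\le C\sigma_j\lambda^{m-1}$ with $\lambda=2^{j-k}\le1$. Put $\zeta=(\nabla\xi_j,\dots,\nabla^5\xi_j)$ and $\mathbf v=(v,\nabla v,\dots,\nabla^4v)$. Then
\[
|\zeta|_\infty\le C\sigma_j,\qquad |\zeta\circ\psi_j^{-1}-\zeta|_\infty\le|\nabla\zeta|_\infty|\xi_j|_\infty\le C\sigma_j^2.
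\]
By the chain rule,
\[
\frac{|\psi_j^*v(u)|^2+|\nabla^4\psi_j^*v(u)|^2}{\det\nabla\psi_j(u)}=Q_{\zeta(u)}\big(\mathbf v(\psi_j(u))\big).
\]
Here $Q_\zeta$ is a universal quadratic form that depends smoothly on $\zeta$ near $0$, and $Q_0(\mathbf v)=|v|^2+|\nabla^4v|^2$. Let $Q'_\zeta$ be its linear Taylor term in $\zeta$. The substitution $w=\psi_j(u)$ gives
\[
\|\psi_j^*v\|_{(0)}^2=\int Q_{\zeta(\psi_j^{-1}(w))}(\mathbf v(w))\,dw=\|v\|_{(0)}^2+\int Q'_{\zeta(w)}(\mathbf v(w))\,dw+O(\sigma_j^2)\|\mathbf v\|_2^2.
\]
By Plancherel's theorem, $\|\mathbf v\|_2\le C\|v\|_{(0)}$. The middle term is $O(\sigma_j)\|\mathbf v\|_2^2$, and it has mean zero because $\E\zeta(w)=0$. This proves both bounds.

(b) Dilate so that $j=0$, and put $q=P_0v$. Then
\[
T_0v=\psi_0^*(v-q)+(\nabla\psi_0)^{-1}(q\circ\psi_0-q).
\]
For $|\omega|>2$ we have $1+|\omega/2|^8\le2^{-7}|\omega|^8$, so $\|v-q\|_{(1)}\le2^{-7/2}\|v\|_{(0)}$. By (a), the first term has $\|\cdot\|_{(1)}$ norm at most $(1+C\sigma_*)2^{-7/2}\|v\|_{(0)}$. For the second term, write
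\[
q\circ\psi_0-q=\int_0^1\big(\nabla q\circ(\id+t\xi_0)\big)\,\xi_0\,dt.
\]
By \eqref{eq:xi} and the chain rule, that term has $H^4$ norm at most $C\sigma_*\|q\|_{H^5}\le C\sigma_*\|v\|_2$. Since $2^{-7/2}<1/8$, the claim holds for small $\sigma_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ibp}]
We may assume $\|v\|_b<\infty$. Since $P_kv\to v$ uniformly and $\|P_kv\|_b\le\|v\|_b$, we may also assume that only finitely many $\Pi_kv$ are nonzero.

\emph{Step 1: the residuals.} The component $\Pi_kv$ is carried through the levels below $k$ and is absorbed from level $k$ onward. Precisely, let $v_0^k=\Pi_kv$ and
\[
v_{j+1}^k=\begin{cases}\psi_j^*v_j^k,&j<k,\\ T_jv_j^k,&j\ge k,\end{cases}\qquad v_j=\sum_kv_j^k,\qquad q_j=\sum_{k\le j}P_jv_j^k.
\]
The fields $v_j^k$, $v_j$ and $q_j$ depend only on the levels before $j$, and
\begin{equation}
\label{eq:rec}
v_0=v,\qquad v_{j+1}=(\nabla\psi_j)^{-1}(v_j\circ\psi_j-q_j).
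\end{equation}
We have $\|\Pi_kv\|_{(k)}^2\le2\|\Pi_kv\|_2^2$. Apply Lemma~\ref{lem:step}(a) conditionally at each level below $k$, using $\sum_j\sigma_j^2\le1$, and then apply Lemma~\ref{lem:step}(b). This yields
\begin{equation}
\label{eq:decay}
\big(\E\|v_j^k\|_{(j)}^2\big)^{1/2}\le C\,8^{k-j}\|\Pi_kv\|_2,\qquad j\ge k.
\end{equation}

\emph{Step 2: the shift of the noise.} Put $h_{j,n}=2^j\sigma_j^{-1}q_j(2^{-j}n)$. If $\sigma_j=0$, then $b_k=0$ and $\Pi_kv=0$ for all $k\le j$, so $q_j=0$ and we put $h_{j,n}=0$. Since $q_j=P_jq_j$, the sampling theorem gives
\begin{equation}
\label{eq:sample}
q_j(u)=\sigma_j2^{-j}\sum_nh_{j,n}\,\kappa(2^ju-n),\qquad \sigma_j^2\sum_n|h_{j,n}|^2=2^{4j}\|q_j\|_2^2.
\end{equation}
By \eqref{eq:amp}, $\sigma_j^2\ge2^{k-j}\sigma^2b_k/(2B)$ for $k\le j$. Together with \eqref{eq:decay}, this shows that
\[
\Big(\E\sum_n|h_{j,n}|^2\Big)^{1/2}\le\frac{C\sqrt B}{\sigma}\sum_{k\le j}2^{(k-j)/2}\,\frac{2^{2k}\|\Pi_kv\|_2}{\sqrt{b_k}}.
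\]
Young's convolution inequality now gives
\begin{equation}
\label{eq:cost}
\E\sum_{j,n}|h_{j,n}|^2\le C\sigma^{-2}B\,\|v\|_b^2.
\end{equation}

\emph{Step 3: an exact identity.} Fix $L$, and let $\partial_h=\sum_{j\le L}\sum_nh_{j,n}\cdot\nabla_{Z_{j,n}}$. For fixed $L$, the $h_{j,n}$ have a deterministic bound by Lemma~\ref{lem:step}. For fixed $u$, the derivatives $\nabla_{Z_{j,n}}\Psi_L(u)$ have deterministic bounds that are summable in $n$, because $\kappa$ decays rapidly and all displacements are bounded. Thus the series defining $\partial_h$ converge absolutely and may be integrated term by term.

By \eqref{eq:sample}, $\partial_h\xi_j=q_j$. Hence
\[
\partial_h\Psi_j=(\partial_h\Psi_{j-1})\circ\psi_j+(\nabla\Psi_{j-1}\circ\psi_j)\,q_j.
\]
We claim that
\begin{equation}
\label{eq:identity}
v\circ\Psi_j=\partial_h\Psi_j+(\nabla\Psi_j)\,v_{j+1},\qquad -1\le j\le L.
\end{equation}
This is clear for $j=-1$. Composing the identity for $j-1$ with $\psi_j$ gives
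\[
v\circ\Psi_j=\partial_h\Psi_j+(\nabla\Psi_{j-1}\circ\psi_j)(v_j\circ\psi_j-q_j),
\]
and the last term equals $(\nabla\Psi_j)v_{j+1}$ by \eqref{eq:rec}.

\emph{Step 4: integration by parts.} The score $\ell=-\nabla\log p$ satisfies $\E\ell(Z)=0$ and $\E|\ell(Z)|^2<\infty$. The density $p$ is $C^1$ with compact support, and $h_{j,n}$ does not depend on $Z_{j,n}$. Integrating by parts in each $Z_{j,n}$, we obtain
\[
\E\,dF(\Psi_L)[\partial_h\Psi_L]=\E[F(\Psi_L)S_L],\qquad S_L=\sum_{j\le L}\sum_nh_{j,n}\cdot\ell(Z_{j,n}).
\]
If $(j,n)\ne(j',n')$ and $j\ge j'$, then $Z_{j,n}$ is independent of $(h_{j,n},h_{j',n'},Z_{j',n'})$. The terms of $S_L$ are therefore orthogonal, and \eqref{eq:cost} gives $\E|S_L|\le C\sigma^{-1}\sqrt B\|v\|_b$.

It remains to remove the residual in \eqref{eq:identity}. The rescaled Sobolev inequality reads $|y|_\infty\le C2^j\|y\|_{(j)}$. For large $L$, \eqref{eq:decay} thus gives
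\[
\E|(\nabla\Psi_L)v_{L+1}|_\infty\le C_v\,(5/4)^L\,2^L\,8^{-L}\longrightarrow0,
\]
where $C_v$ depends only on $v$. Insert \eqref{eq:identity} into $\E\,dF(\Psi_L)[v\circ\Psi_L]$ and let $L\to\infty$. Dominated convergence completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

Let $\PP$ be the space of lines through the origin, on which invertible matrices act. We attach to a homeomorphism a distribution of directions at each point and scale. For $\psi\in\cH$, $z\in\R^2$ and $r>0$, let
\[
k_r(w)=\big(1-|\psi^{-1}(w)-\psi^{-1}(z)|/r\big)_+.
\]
The mass $\int k_r$ is continuous in $r$ and increases strictly from $0$ to $\infty$. For $t\in\R$, choose $r$ with $\int k_r=e^{-t}$. Let $\nu_t(\psi,z)$ be the law of the line $\R(w-z)$ when $w$ has density $e^tk_r$. It is an absolutely continuous probability measure on $\PP$, and it is weakly continuous in $(t,\psi,z)$.

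\begin{lemma}
\label{lem:directions}
\begin{enumerate}[label=(\alph*)]
\item $\nu_t(\psi\circ g,z)=\nu_t(\psi,z)$ for all $g\in\rst$.
\item Let $\phi$ be a $C^1$ diffeomorphism, $M=\nabla\phi(z)$ and $t_0=\log|\det M|$. For every $\gamma\in C(\PP)$,
\[
\int\gamma\,d\nu_t(\phi\circ\psi,\phi(z))-\int\gamma\circ M\,d\nu_{t+t_0}(\psi,z)\longrightarrow0\qquad(t\to\infty).
\]
If $\phi$ is affine, the difference vanishes for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $\psi$ with $\psi\circ g$ multiplies the distance in $k_r$ by a constant. This only relabels $r$.

(b) Since $k_r$ increases with $r$, the densities at times $t>t'$ overlap in mass at least $e^{t'-t}$. Hence
\begin{equation}
\label{eq:liptime}
\TV\big(\nu_t(\psi,z),\nu_{t'}(\psi,z)\big)\le|t-t'|.
\end{equation}
The weight belonging to $(\phi\circ\psi,\phi(z))$ is $k_r\circ\phi^{-1}$. So $\nu_t(\phi\circ\psi,\phi(z))$ is the law of $\R(\phi(w)-\phi(z))$ when $w$ has density $e^tk_r|\det\nabla\phi|$, with $r$ fixed by normalization. As $t\to\infty$, we have $r\to0$, and the support of $k_r$ shrinks to $z$. Uniformly on this support, $|\det\nabla\phi|=e^{t_0+o(1)}$, and the angle between $\phi(w)-\phi(z)$ and $M(w-z)$ is $o(1)$. In particular $\int k_r=e^{-t-t_0+o(1)}$, and \eqref{eq:liptime} gives the claim. For affine $\phi$ all the errors are zero.
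\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Choose $t_n\to\infty$ such that $\E\nu_{t_n}(\psi,z)$ converges weakly to a probability measure $\nu$. For continuous $\gamma:\PP\to[0,1]$, the map $\psi\mapsto\int\gamma\,d\nu_{t_n}(\psi,z)$ is an invariant test. Suppose that $\phi(z)=z$ and that $M=\nabla\phi(z)$ has determinant one. Lemma~\ref{lem:directions}(b) and dominated convergence give $d(\phi)\ge|\int\gamma\circ M\,d\nu-\int\gamma\,d\nu|$. Taking the supremum over $\gamma$,
\[
d(\phi)\ge\TV(M_*\nu,\nu).
\]
For a pair of orthogonal axes, let $U\subset\PP$ consist of the lines within angle $\delta$ of either axis. The average of $\nu(U)$ over all such pairs is $4\delta/\pi$. Fix a pair with $\nu(U)\le4\delta/\pi$, and let $A$ have these axes as eigendirections.

A line outside $U$ is sent by $e^{tA}$ to a line whose angle with the expanding axis has tangent at most $e^{-2|t|}\cot\delta\le\delta$. That line lies in $U$. Therefore $\TV((e^{tA})_*\nu,\nu)\ge1-2\nu(U)\ge1-3\delta$.
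\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sobolev}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\theta_t=\phi_1\circ\phi_t^{-1}$. Then $\theta_0=\phi$, $\theta_1=\id$ and $\partial_t\theta_t=-(\nabla\theta_t)v_t$. If $F$ is a cylinder function, so is $F_t(\psi)=F(\theta_t\circ\psi)$, and
\[
\frac{d}{dt}\E F_t(\psi)=-\E\,dF_t(\psi)[v_t\circ\psi].
\]
By Proposition~\ref{prop:ibp}, $|\E F(\phi\circ\psi)-\E F(\psi)|\le C\sigma^{-1}\sqrt B\int_0^1\|v_t\|_b\,dt$. Point evaluations generate the Borel $\sigma$-field of $\cH$, so every Borel indicator is a limit of cylinder functions in $L^1(\mu+\phi\mu)$. The bound therefore holds for $\TV(\phi\mu,\mu)$, and \eqref{eq:tv} applies.

(b) Take $A$ from Proposition~\ref{prop:local} with $z=0$ and $\delta=1/6$. Fix a real radial Schwartz function $\chi$ with $\chi(0)=1$ and with spectrum in $1/2<|\omega|<1$. For any $n$ with $B_n=\sum_{j\le n}b_j>0$, set
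\begin{equation}
\label{eq:testfield}
v(u)=\frac{\log6}{B_n}\sum_{j\le n}b_j\,\chi(2^ju)Au.
\end{equation}
The field $\chi(2^ju)Au$ lies in the range of $\Pi_j$ and has $L^2$ norm $C2^{-2j}$. Hence $\|v\|_b^2\le C/B_n$. Also $v(0)=0$ and $\nabla v(0)=(\log6)A$, so $\exp(v)$ fixes $0$ and has derivative $e^{(\log6)A}$ there. Thus
\[
1/2\le d(\exp(v))\le CK/\sqrt{B_n}.
\]
Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
For $b_j=2^{-2(s-2)j}$, the norm $\|\cdot\|_b$ is equivalent to the $H^s$ norm, and $B<\infty$ exactly when $s>2$. This proves the first claim.

Now take $s=3$. Proposition~\ref{prop:warp} and \eqref{eq:amp} give $\Lip(\psi-\id)\le C\sigma$. The map $\id-\tau$ is the flow of $v_t=-\tau\circ\rho_t^{-1}$, where $\rho_t=\id-t\tau$. Differentiating $\nabla v_t\circ\rho_t=-\nabla\tau\,(I-t\nabla\tau)^{-1}$ and using $|\nabla\tau|_\infty\le1/5$, we get the pointwise bounds
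\begin{equation}
\label{eq:velocity}
|\nabla^mv_t|\circ\rho_t\le C|\nabla^m\tau|\quad(m=0,1,2),\qquad |\nabla^3v_t|\circ\rho_t\le C\big(|\nabla^3\tau|+|\nabla^2\tau|^2\big).
\end{equation}
If $\|\tau\|_{H^3}\le1$, the embedding $H^1\subset L^4$ yields $\|v_t\|_{H^3}\le C\|\tau\|_{H^3}$, and Theorem~\ref{thm:main}(a) applies. If $\|\tau\|_{H^3}>1$, the claim is trivial because $0\le\bar f\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gradient}}

\begin{proof}
(a) Let $b_j=\min(2^j/N,\,N/2^j)$. Then $1/2\le B\le4$ and $\sum_j\sqrt{b_j}\le C$, so $\Lip(\psi-\id)\le C\sigma$. For $\tau\in\mathcal T(N,\epsilon)$, the fields $v_t$ in \eqref{eq:velocity} are supported in $[0,1]^2$. They satisfy $\|v_t\|_{H^1}\le C\epsilon$ and $\|v_t\|_{H^3}\le C\epsilon N^2$. Hence $\|\Pi_jv_t\|_2\le C\epsilon\min(2^{-j},N^22^{-3j})$, and
\[
\|v_t\|_b^2\le C\epsilon^2\Big(\sum_{2^j\le N}N2^j+\sum_{2^j>N}N^32^{-j}\Big)\le C\epsilon^2N^2.
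\]
Apply Theorem~\ref{thm:main}(a).

(b) We show that small stretches at $n=N^2$ places are, on average, as visible as one stretch that is about $\sqrt n$ times larger. Let $z_1,\dots,z_n$ be the centers of the cells of the $N\times N$ grid on $[0,1]^2$. Put $\delta=(\epsilon N)^{-2}$, and let $A_i$ be given by Proposition~\ref{prop:local} at $z_i$. Fix a smooth function $\chi_0$ with compact support in $|u|<1/2$ and $\chi_0(0)=1$. For $k\in\Z^n$, set
\[
w_i(u)=\chi_0(N(u-z_i))\,A_i(u-z_i),\qquad \phi_k=\exp\Big(c_0\epsilon\sum_ik_iw_i\Big).
\]
The supports are disjoint, so $\phi_{k+l}=\phi_k\circ\phi_l$. Rescaling each cell to unit size shows that, for a small absolute constant $c_0$, we have $\id-\phi_k\in\mathcal T(N,\epsilon)$ whenever $k\in\{-1,0,1\}^n$.

Restrict all measures to $\mathcal I$, which is preserved by left composition. The Hellinger affinity $\Phi(k)=\int\sqrt{d\mu\,d(\phi_k\mu)}$ satisfies the standard inequalities
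\begin{equation}
\label{eq:hellinger}
1-d(\phi_k)\le\Phi(k)\le\sqrt{1-d(\phi_k)^2}.
\end{equation}
The matrix $\Phi(k-l)=\int\sqrt{d(\phi_l\mu)\,d(\phi_k\mu)}$ is a Gram matrix, and $\Phi(0)=1$. By Herglotz's theorem, $\Phi(k)=\int e^{ik\cdot\omega}\,dm(\omega)$ for a probability measure $m$ on the $n$-torus.

Let $k$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $S=\sum_ik_i$ and $\lambda_i=(1+\cos\omega_i)/2\ge0$, and let $e_i$ be the coordinate vectors. The inequality of arithmetic and geometric means gives
\[
\E\Phi(k)=\int\prod_i\lambda_i\,dm\le\frac1n\sum_i\int\lambda_i^n\,dm=\frac1n\sum_i\E\Phi(Se_i).
\]
If $c_0\epsilon|S|\ge\log(1/\delta)$, then Proposition~\ref{prop:local} and \eqref{eq:hellinger} give $\Phi(Se_i)\le\sqrt{6\delta}$. Each value of $S$ has probability at most $\binom{2n}{n}4^{-n}\le1/N$. Therefore
\[
\E\Phi(k)\le\sqrt{6\delta}+\frac1N\Big(\frac{2\log(1/\delta)}{c_0\epsilon}+1\Big)\le C\,\frac{\log(\epsilon N)}{\epsilon N}.
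\]
Some $k\in\{-1,0,1\}^n$ has $\Phi(k)$ at most this bound. Take $\tau=\id-\phi_k$ and use the left inequality in \eqref{eq:hellinger}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qi}]
Constants may depend on the exponents in this proof. The map $\phi\mapsto\phi\mu$ is weakly continuous under uniform convergence. Hence $\phi\mapsto\TV(\phi\mu,\mu')$ is lower semicontinuous for any fixed $\mu'$.

Let $r>2$, and fix $2<s<r'<\min(r,3)$. Let $\mu$ be the law from Theorem~\ref{thm:main}(a) for the $H^s$ norm, with $\sigma=\sigma_*$. For smooth $\tau$ supported in $[-1,2]^2$ and small in $C^{r'}$, the chain rule gives $\|v_t\|_{H^s}\le C\|v_t\|_{C^{r'}}\le C\|\tau\|_{C^{r'}}$, with $v_t$ as in \eqref{eq:velocity}. Thus $\TV((\id-\tau)\mu,\mu)\le C\|\tau\|_{C^{r'}}$. By mollification and semicontinuity, this extends to the elements of $G_r$ that are near the identity in $C^{r'}$.

If $\phi_i\to\phi$ in $C^{r'}$ within $G_r$, then $\phi^{-1}\circ\phi_i\to\id$ in $C^{r'}$. This follows from the chain rule and interpolation, since $\phi^{-1}\in C^r$ and $r>r'$. Hence $\TV(\phi_i\mu,\phi\mu)\to0$. The set $G_r$ is separable in $C^{r'}$, so we may take a dense sequence $(\phi_i)_{i\ge1}$ and put $\tilde\mu=\sum_i2^{-i}\phi_i\mu$. A null set of $\tilde\mu$ is null for every $\phi\mu$ with $\phi\in G_r$. It is therefore null for every $\phi\tilde\mu$, as required.

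Let $1\le r<2$, and suppose that $\mu$ is quasi-invariant under $G_r$. Theorem~\ref{thm:gradient}(b) with $\epsilon=N^{-r/2}$ and $N\to\infty$ gives smooth maps $\phi$ with
\[
\|\phi-\id\|_{C^r}\le C\epsilon N^{r-1}\to0,\qquad \TV(\phi\mu,\mu)\to1.
\]
Applying this to $g^{-1}\mu$ and conjugating by $g\in\rst$, we can place the support in any given square. Choose such maps $\phi_l$, $l\ge1$, in disjoint subsquares of $[0,1]^2$, with $\|\phi_l-\id\|_{C^r}\le4^{-l}$ and $\TV(\phi_l\mu,\mu)\ge1/2$. For $\eta\in\{0,1\}^{\mathbb N}$, let $\phi_\eta=\id+\sum_l\eta_l(\phi_l-\id)\in G_r$.

All the measures $\phi_\eta\mu$ have densities in the separable space $L^1(\mu)$. So countably many closed sets $\{\eta:\TV(\phi_\eta\mu,\mu_i)\le1/8\}$ cover $\{0,1\}^{\mathbb N}$. By Baire's theorem one of them has interior. It then contains two sequences $\eta,\eta'$ that differ in a single place $l$. But $\TV(\phi_\eta\mu,\phi_{\eta'}\mu)=\TV(\phi_l\mu,\mu)\ge1/2$, whereas the triangle inequality bounds it by $1/4$.
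\end{proof}

\section{Proof of Theorem~\ref{thm:scale}}

\begin{proof}
Whenever the weak limit exists, define
\[
Y(\psi,z)=\lim_{n\to\infty}\frac1n\int_0^n\nu_t(\psi,z)\,dt.
\]
Let $F_*(\psi)=1$ if $Y(\psi,z)$ exists and equals one and the same non-atomic measure for almost every $z$. Let $F_*(\psi)=0$ otherwise. The condition says that the two limits exist, agree and are non-atomic for almost every pair $(z,z')$, so it is Borel by Fubini's theorem. By Lemma~\ref{lem:directions}(a), $F_*$ is an invariant test. Let $f_*$ be the corresponding classifier.

A shift in $t$ does not change the limit. Hence Lemma~\ref{lem:directions}(b) gives, for every $C^1$ diffeomorphism $\phi$,
\begin{equation}
\label{eq:Y}
Y(\phi\circ\psi,\phi(z))=\nabla\phi(z)_*Y(\psi,z)
\end{equation}
whenever the right side exists. The theorem follows from the next two steps.

\emph{Step 1: if the warp preserves scale invariance, then $F_*(\psi)=1$ almost surely.} Apply the hypothesis to the image $x_*$. It shows that $g\mu=\mu$ on $\mathcal I$ for every map $g(u)=\lambda u+a$ with $\lambda>0$.

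Fix $z$. By Lemma~\ref{lem:directions}(b), a dilation about $z$ shifts the process $t\mapsto\nu_t(\psi,z)$ in time, so this process is stationary. The densities of $\int_n^{n+1}\nu_t(\psi,z)\,dt$ thus form a stationary sequence of unit vectors in the separable Banach space $L^1(\PP)$. By the vector-valued form of Birkhoff's ergodic theorem, their averages converge in $L^1(\PP)$ almost surely. Hence $Y(\psi,z)$ almost surely exists and is non-atomic.

For $\gamma\in C(\PP)$, put $Y_\gamma(z)=\int\gamma\,dY(\psi,z)$, with value $0$ where the limit does not exist. The derivative of $g$ acts trivially on $\PP$. So \eqref{eq:Y} gives, for all $z,z',w\in\R^2$ and $\lambda>0$,
\[
\E|Y_\gamma(z+w)-Y_\gamma(z)|=\E|Y_\gamma(z'+\lambda w)-Y_\gamma(z')|.
\]
Average over $z'\in[0,1]^2$ and let $\lambda\to0$. The function $Y_\gamma$ is bounded and measurable, and translation is continuous in $L^1_{\mathrm{loc}}$. The right side therefore tends to $0$, and the left side vanishes. Using a countable dense family of functions $\gamma$ and Fubini's theorem, we conclude that $F_*(\psi)=1$ almost surely.

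\emph{Step 2: if $F_*(\psi)=F_*(\phi\circ\psi)=1$ for some $\psi\in\cH$, then $\phi$ is affine.} Let $\nu$ and $\nu'$ be the two non-atomic measures. Since $\phi$ and $\phi^{-1}$ preserve null sets, \eqref{eq:Y} gives $\nabla\phi(z)_*\nu=\nu'$ for almost every $z$. By continuity this holds for every $z$. Thus $\nabla\phi(0)^{-1}\nabla\phi(z)$, which has positive determinant, is a positive multiple of an element of the closed group
\[
\Gamma=\{M\in SL_2(\R):M_*\nu=\nu\}.
\]
This group is compact, by Furstenberg's argument \cite{Furstenberg}. Indeed, an unbounded sequence $M_i\in\Gamma$ would have a subsequence along which $M_i/\|M_i\|$ converges to a matrix of rank one. The images under $M_i$ of every line other than its kernel would converge to its range. As $\nu$ has no atoms, $\nu=(M_i)_*\nu$ would converge to a point mass, which is impossible.

A compact group preserves an inner product, so $W^{-1}\Gamma W\subset SO(2)$ for some invertible matrix $W$. The map
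\[
u\longmapsto W^{-1}\nabla\phi(0)^{-1}\phi(Wu)
\]
is $C^1$, and its derivative is everywhere a positive multiple of a rotation. It is therefore an injective entire function, and hence affine. So $\phi$ is affine.
\end{proof}

\end{document}
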